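\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\def\T{\mathbb{T}}
\def\I{\mathbb{I}}
\def\E{\mathbb{E}}
\def\Pb{\mathbb{P}}
\def\cH{\mathcal{H}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cN{\mathcal{N}}
\def\cO{\mathcal{O}}
\def\sM{\mathsf{M}}
\def\sJ{\mathsf{J}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Maximal correlation and the rate of convergence of the generalized
adaptive biasing force method along one trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized adaptive biasing force method replaces a multidimensional bias
by a sum of one-dimensional ones. We determine its rate of convergence when the
mean forces are estimated by time averages, for overdamped Langevin dynamics on
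a compact domain with Cartesian reaction coordinates. For two coordinates, let
$\rho$ be their maximal correlation under the limiting biased measure. On the
event of convergence, the bias satisfies the usual central limit theorem if
$\rho<1/2$, whereas its error is exactly of order $t^{-(1-\rho)}$ if
$\rho>1/2$. This event always has positive probability. It has probability one
for weak coupling, and for two interval-valued coordinates with a monotone
coupling of any strength. Already for a convex quadratic potential, $1-\rho$ is
of the order of the temperature. The rates are obtained for any number of
coordinates, and an explicit reweighting of the past restores the rate
$t^{-1/2}$ on the event of convergence.
\end{abstract}

\section{Introduction}

Adaptive biasing methods accelerate the sampling of a Boltzmann--Gibbs measure
$d\mu\propto e^{-\beta V}dx$ by flattening its marginal law along a few
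reaction coordinates. The adaptive biasing force (ABF) method does so by
learning a function of all these coordinates, which limits their number. Chipot
and Leli\`evre~\cite{CL} proposed to learn one function per coordinate and to
bias the dynamics by their sum. Under a weak-coupling assumption, they proved
exponential convergence of the mean-field version of this generalized ABF
method, in which the forces are conditional expectations under the current law
of the process.

Their simulations use time averages along one trajectory instead. In their
ion-channel example, a run of 30~ns is hardly better than a run of 1~ns, and
they suggest that the two biases counteract each other. This leads to the
question studied here. \emph{How does the error of the time-averaged method
decay with the length of the run, and can the interaction between the biases
change the Monte Carlo exponent $1/2$?}

Let us define the algorithm. Let $\I$ be either the unit torus $\T$ or the
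interval $[0,1]$, let $2\le m\le n$, and let $V$ be a smooth function on
$\mathcal D=\I^m\times\T^{n-m}$. The reaction coordinates are
$x_1,\dots,x_m$. Set $\cH=L^2(\I)^m$, with norm $\|\cdot\|$, and let $\cH_0$ be
the subspace on which each component has zero mean. For $g\in\cH$, write
$g^\oplus(x)=\sum_\alpha g^\alpha(x_\alpha)$. For $a\in\cH$, let $Ja\in\cH_0$
be the componentwise primitive of $a$. When $\I=\T$, the mean of $a^\alpha$ is
subtracted before integrating, so that the bias is periodic. For $t\ge1$, we
consider
\begin{equation}\label{eq:alg}
\left\{
\begin{aligned}
&dX_t=-\nabla(V-A_t^\oplus)(X_t)\,dt+\sqrt{2\beta^{-1}}\,dB_t,
\qquad A_t=Ja_t,\qquad a^\alpha_t=f^\alpha_t/h^\alpha_t,\\
&t^\gamma f^\alpha_t(z)=f^\alpha_1(z)
 +\int_1^t\gamma s^{\gamma-1}\,\partial_\alpha V(X_s)\,dL^\alpha_s(z),\\
&t^\gamma h^\alpha_t(z)=h^\alpha_1(z)
 +\int_1^t\gamma s^{\gamma-1}\,dL^\alpha_s(z),
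\end{aligned}
\right.
\end{equation}
with normal reflection at the boundary when $\I=[0,1]$. Here $L^\alpha_t$ is the
occupation density of $X^\alpha$ on $[1,t]$, so that formally
$dL^\alpha_s(z)=\delta(X^\alpha_s-z)\,ds$. The initial data are deterministic,
$f_1$ and $h_1$ are continuous, and $h_1>0$. The usual method is $\gamma=1$: then
$h^\alpha_t$ is the histogram of $X^\alpha$, and $a^\alpha_t(z)$ is the average
force recorded at $z$. A value $\gamma>1$ gives more weight to recent samples.
Since each coordinate is one-dimensional, no bins or kernels are needed. The
drift is a bounded progressively measurable functional of the path, so
\eqref{eq:alg} has a weak solution, unique in law, by Girsanov's theorem.

Let $A_\infty$ be the additive bias for which the biased measure $\psi_\infty$
has uniform one-dimensional marginals. The answer depends on the constant
\begin{equation}\label{eq:lambda}
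\lambda=\inf_{g\in\cH_0\setminus\{0\}}
\frac{\Var_{\psi_\infty}\big(\sum_\alpha g^\alpha(x_\alpha)\big)}
{\sum_\alpha\Var_{\psi_\infty}\big(g^\alpha(x_\alpha)\big)}\in(0,1].
\end{equation}
For $m=2$, $\lambda=1-\rho$, where $\rho$ is the largest correlation between a
function of $x_1$ and a function of $x_2$. We show that, on the event where the
algorithm converges, its exponent is $\min(\gamma\lambda,1/2)$. When
$\gamma\lambda<1/2$, the rescaled error $t^{\gamma\lambda}(A_t-A_\infty)$ has an
almost surely nonzero limit on this event. The event has positive probability
for every $V$, and outside it the estimated force stays away from its target.
The lower bound on the error of the force is therefore unconditional. We also
prove almost sure convergence for a class of potentials in which $\lambda$ is
arbitrarily small.

The available theory does not detect this slowdown. For $n=m=2$, the mean-field
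dynamics is a case of the projected Langevin dynamics of Conforti, Lacker and
Pal~\cite{CLP}. Feng, Sauldubois and Zhang~\cite{FSZ} proved that it converges
exponentially on the torus for every coupling. Along one trajectory,
kernel-regularized versions of the \emph{standard} ABF method converge almost
surely~\cite{BBM,ELM}, and the reweighted estimators of~\cite{ELM} have the Monte
Carlo rate. In standard ABF, the bias cancels from the exact conditional
averages. In~\eqref{eq:alg}, each bias distorts the averages from which the
others are learned.

Several ingredients are classical. A threshold at the eigenvalue $1/2$ is
familiar for urns and stochastic approximation~\cite{Janson,Zhang}. The closest
fluctuation result is the central limit theorem of Bena\"im and
Raimond~\cite{BR}, for diffusions whose drift is a smooth linear function of the
occupation measure, under a spectral hypothesis that excludes the slow regime.
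We use the Poisson equation as in~\cite{BMP}, and comparison with the averaged
dynamics as in~\cite{Benaim}. Excluding atoms by a conditional central limit
theorem is an idea from urn theory~\cite{AMS}. The constant~\eqref{eq:lambda} is
the variance of the smallest additive principal component of~\cite{DBS}.
Maximal correlation also gives the local rate of Sinkhorn's
algorithm~\cite{Peyre}; see~\cite{BB} for the asymptotics of a stochastic
gradient method for entropic transport.

Section~\ref{sec:CV} contains the two theorems and their proofs.
Section~\ref{sec:disc} discusses the size of $\lambda$, the choice of $\gamma$
and the effect on canonical averages. Section~\ref{sec:ex} gives two examples.

\section{Long-time behavior}\label{sec:CV}

Throughout, $\gamma\ge1$. The positive constants $c,C$ may depend on $V$,
$\beta$, $\gamma$ and the initial data. Operations on elements of $\cH$ are
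componentwise.

\subsection{Stationary state}

There is a unique bounded $A_\infty\in\cH_0$ such that the probability density
$\psi_\infty\propto\exp(-\beta(V-A_\infty^\oplus))$ has uniform marginals along
$x_1,\dots,x_m$. This is the solvability of the multi-marginal Schr\"odinger
system with a bounded cost~\cite{CaLa}; see also~\cite{CL} for $m=2$. The
marginal conditions express $e^{-\beta A^\alpha_\infty}$ as integrals of a smooth
kernel, so $A_\infty$ is smooth. We set $a_\infty=A_\infty'$ and write
$\E_\infty$ for expectation under $\psi_\infty$. The event of convergence is
\[
\cC=\big\{\|a_t-a_\infty\|+\|h_t-1\|\to0\text{ as }t\to\infty\big\}.
\]

Define an operator on $\cH_0$ by
\[
(Tg)^\alpha(z)=\sum_{\eta\ne\alpha}\E_\infty\big(g^\eta(x_\eta)\mid x_\alpha=z\big).
\]
It is self-adjoint and has a smooth kernel, so it is compact. Since
$\Var_{\psi_\infty}(g^\oplus)=\langle g,(1+T)g\rangle$, the constant $\lambda$ is
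the bottom of the spectrum of $1+T$, and $\lambda\le1$. Its positivity is proved,
independently of this section, in Proposition~\ref{prop:size}. If $\lambda<1$,
then $\cE=\ker(1+T-\lambda)$ is a nonzero finite-dimensional space of smooth
functions.

Replacing $V$ by $V-A_\infty^\oplus$ and $f_t$ by $f_t-a_\infty h_t$ leaves $X$
unchanged. \emph{In the auxiliary statements and proofs of this section, we
therefore assume that $A_\infty=0$.} We write $\theta_t=(f_t,h_t)\in\cH^2$ and
$\theta_*=(0,1)$. Since $\beta\,\partial_\alpha V\,\psi_\infty=-\partial_\alpha\psi_\infty$
and the marginals are uniform, we have, for $g\in\cH_0$,
\begin{equation}\label{eq:ibp}
\E_\infty(\partial_\alpha V\mid x_\alpha)=0,\qquad
\beta\,\E_\infty(\partial_\alpha V\,g^\oplus\mid x_\alpha)=-\big((Tg)^\alpha\big)'(x_\alpha).
\end{equation}

\subsection{Averaging over unit time intervals}

Let $M$ bound all the $|a_1^\alpha|$ and $|\partial_\alpha V|$. Being a weighted
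average, $a_t$ stays in the set $\mathcal A$ of continuous $a$ with
$|a^\alpha|\le M$ for all $\alpha$. For $a\in\mathcal A$, the \emph{frozen
diffusion} is the one with the constant bias $Ja$. Its expectation from $x$ is
$\E^a_x$, its time-one kernel is $P_a$, and its invariant density is
$\psi_a\propto\exp(-\beta(V-(Ja)^\oplus))$. Set
\[
p_a^\alpha(x_\alpha)=\int\psi_a\,dx_{\ne\alpha},\qquad
q_a^\alpha(x_\alpha)=\int\partial_\alpha V\,\psi_a\,dx_{\ne\alpha}.
\]

For a path of unit duration, let $L^\alpha$ be its occupation densities, and let
$L^*=\max_{\alpha,z}L^\alpha(z)\ge1$. A measurable functional $\Psi$ of such a
path, with values in a separable Hilbert space, is \emph{admissible} if
$\|\Psi\|\le C(L^*)^r$ for some $C,r$.

\begin{proposition}\label{prop:gir}
Consider processes of unit duration in $\mathcal D$, with noise
$\sqrt{2\beta^{-1}}\,dB$ and a drift $b$ that is a progressively measurable
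functional of the path, bounded by a fixed constant. Uniformly in the drift and
the starting point, $L^*$ has bounded moments of every order, and
\[
\Pb\Big(\min_{\alpha,z}L^\alpha(z)\ge c\Big)\ge c,\qquad
\Pb(X_{\rm end}\in B)\ge c|B|^2\quad\text{for every Borel set }B.
\]
For two such processes with the same starting point and drifts $b,\tilde b$, and
for $\Psi$ admissible,
\begin{equation}\label{eq:hell}
\|\E\Psi-\tilde\E\Psi\|\le C\Big(\E\int|b_s-\tilde b_s|^2ds\Big)^{1/2}.
\end{equation}
The constant depends on $\Psi$ only through its growth bound.
\end{proposition}

\begin{proof}
The Girsanov density and its inverse have bounded moments of every order. By the
Cauchy--Schwarz inequality, moment bounds transfer from the driftless law
$\mathbb W$, and $\Pb(G)\ge c\,\mathbb W(G)^2$ for every event $G$.

Under $\mathbb W$, each coordinate is a real Brownian motion, wrapped or folded
onto its range. The supremum of Brownian local time has all moments~\cite{BY}, as
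does the number of folds. Brownian local time is continuous and, by the
Ray--Knight theorems, positive in the interior of the set of visited
points~\cite[Ch.~VI and XI]{RY}. It is thus bounded below, with positive
probability, within distance one of the starting point. Finally, the time-one
heat kernel of $\mathcal D$ is bounded below. This proves the first assertions.

For~\eqref{eq:hell}, the Cauchy--Schwarz inequality gives
\[
\|\E\Psi-\tilde\E\Psi\|^2\le2\big(\E\|\Psi\|^2+\tilde\E\|\Psi\|^2\big)
\int\big(\sqrt{d\Pb}-\sqrt{d\tilde\Pb}\big)^2 .
\]
The last integral is at most the relative entropy, which equals
$\frac\beta4\E\int|b_s-\tilde b_s|^2ds$.
\end{proof}

For an integer $N\ge1$, let $\Pb^N$ be the law of the process that applies the
bias $0$ before time $N$ and the bias $A_t$ afterwards, with $\theta_t$ always
defined by~\eqref{eq:alg}. Thus $\Pb^1=\Pb$. All these laws are equivalent,
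because their drifts are bounded and differ only on a bounded time interval. Let
$(\cF_t)$ be the natural filtration.

We write $W_k=\cO(k^{-r})$ if $\|W_k\|_{L^p(\Pb^N)}\le C_pk^{-r}$ for all
$p<\infty$ and all integers $k\ge N$, with $C_p$ independent of $N$. Summing high
moments shows that, for $r'<r$,
\begin{equation}\label{eq:as}
\sup_{k\ge N}k^{r'}\|W_k\|\ \text{ is a.s.\ finite, and tends to $0$ in
$\Pb^N$-probability as $N\to\infty$.}
\end{equation}
The ordinary symbols $O$ and $o$ denote pathwise bounds.

Let $L^*_j$ be the value of $L^*$ on $[j-1,j]$. We have
$h_k\le Ck^{-\gamma}+\gamma k^{-1}\sum_{j\le k}L^*_j$. Also, $h_k$ is at least
$c/k$ times the number of intervals $[j-1,j]\subset[k/2,k]$ on which
$\min L^\alpha(z)\ge c$. Proposition~\ref{prop:gir} and the Burkholder and Azuma
inequalities give constants $0<c_0<C_0$ such that
\begin{equation}\label{eq:Theta}
\Pb^N(\theta_k\notin\Theta)\le C_pk^{-p}\ \text{ for all }p,\qquad
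\Theta=\{(f,h)\text{ continuous}:c_0\le h\le C_0,\ |f|\le Mh\}.
\end{equation}
We choose them so that also $(q_a,p_a)\in\Theta$ for all $a\in\mathcal A$. The
set $\Theta$ is convex, and $(f,h)\mapsto f/h$ is Lipschitz on it for
$\|\cdot\|$. For $k\le t\le k+1$,
\[
a^\alpha_t-a^\alpha_k=\frac1{t^\gamma h^\alpha_t}
\int_k^t\gamma s^{\gamma-1}\big(\partial_\alpha V(X_s)-a^\alpha_k\big)\,dL^\alpha_s,
\qquad t^\gamma h_t\ge k^\gamma h_k .
\]
Together with~\eqref{eq:Theta}, the bound $|a_t|\le M$ and~\eqref{eq:alg}, this yields
\begin{equation}\label{eq:block}
\sup_{k\le t\le k+1}\big(\|a_t-a_k\|_\infty+\|\theta_t-\theta_k\|\big)=\cO(k^{-1}).
\end{equation}
It is therefore enough to work at integer times, and
$\cC=\{\theta_k\to\theta_*\}$ almost surely.

\begin{proposition}\label{prop:poisson}
Let $\Psi$ be admissible, let $\Psi_{k+1}$ be its value on $[k,k+1]$, and let
$\bar\Psi(a)=\int(\E^a_x\Psi)\,\psi_a(x)\,dx$. There are functions $u^a$ on
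$\mathcal D$, uniformly bounded and satisfying
$\sup_x\|u^a(x)-u^{\tilde a}(x)\|\le C\|a-\tilde a\|$, such that
\begin{equation}\label{eq:poisson}
\Psi_{k+1}=\bar\Psi(a_k)+\zeta_{k+1}+u_k-u_{k+1}+\cO(k^{-1}).
\end{equation}
Here $u_k=u^{a_k}(X_k)$, and $\zeta_{k+1}$ is $\Psi_{k+1}+u^{a_k}(X_{k+1})$ minus
its conditional expectation given $\cF_k$. The conditional moments of
$\zeta_{k+1}$ are bounded by deterministic constants. For a frozen diffusion,
the same decomposition holds with constant $a$ and no remainder.
\end{proposition}

\begin{proof}
Every Borel set, or else its complement, has volume at least $1/2$.
Proposition~\ref{prop:gir} thus gives $|P_a(x,B)-P_a(y,B)|\le1-c$. Hence
\[
u^a=\sum_{j\ge0}P_a^j\big(\E^a_\cdot\Psi-\bar\Psi(a)\big)
\]
converges geometrically, uniformly in $a$. For two frozen diffusions,
$\int|b_s-\tilde b_s|^2ds\le L^*\|a-\tilde a\|^2$. By~\eqref{eq:hell},
$\E^a_x\Psi$ is Lipschitz in $a$, and so is $P_a(x,\cdot)$ in total variation.
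The same is clearly true of $\psi_a$. The difference $v=u^a-u^{\tilde a}$ solves
\[
(1-P_a)v=(\E^a_\cdot-\E^{\tilde a}_\cdot)\Psi-\bar\Psi(a)+\bar\Psi(\tilde a)
+(P_a-P_{\tilde a})u^{\tilde a},\qquad
\int v\psi_a=\int u^{\tilde a}(\psi_{\tilde a}-\psi_a),
\]
which gives the Lipschitz bound.

Conditionally on $\cF_k$, compare the process on $[k,k+1]$ with the diffusion
frozen at $a_k$. By~\eqref{eq:hell} and~\eqref{eq:block},
\[
\E\big(\Psi_{k+1}+u^{a_k}(X_{k+1})\mid\cF_k\big)=\bar\Psi(a_k)+u_k+\cO(k^{-1}).
\]
Finally, $u^{a_k}(X_{k+1})=u_{k+1}+\cO(k^{-1})$ by~\eqref{eq:block}.
\end{proof}

From now on, $\zeta_k$ and $u_k$ refer to the $\cH^2$-valued functional
\[
Y=\Big(\big({\textstyle\int}\partial_\alpha V(X_s)\,dL^\alpha_s\big)_\alpha,\ (L^\alpha)_\alpha\Big).
\]
The occupation formula gives $\bar Y(a)=(q_a,p_a)$. By~\eqref{eq:alg},
$\theta_{k+1}=\theta_k+\frac\gamma k(Y_{k+1}-\theta_k)+\cO(k^{-2})$. The corrected
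error $e_k=\theta_k-\theta_*+\gamma u_k/k$ therefore satisfies
\begin{equation}\label{eq:rec}
e_{k+1}=e_k+\frac\gamma k\big(\bar Y(a_k)-\theta_k+\zeta_{k+1}\big)+\cO(k^{-2}).
\end{equation}

\subsection{Behavior near the stationary state}

Define bounded operators on $\cH^2$ by
\[
\sM(f,h)=\big(f+(TJf)',\ h-\beta(1+T)Jf\big),\qquad \sJ(f,h)=Jf,
\]
and, for $\theta=(f,h)$, set $\cN(\theta)=\bar Y(f/h)-\theta+\sM(\theta-\theta_*)$.

\begin{proposition}\label{prop:lin}
We have $\cN(\theta_*)=0$ and, for $\theta,\tilde\theta\in\Theta$,
\begin{equation}\label{eq:N}
\|\cN(\theta)-\cN(\tilde\theta)\|\le
C\big(\|\theta-\theta_*\|+\|\tilde\theta-\theta_*\|\big)\|\theta-\tilde\theta\|.
\end{equation}
Moreover, $\sJ\sM=(1+T)\sJ$, and the spectrum of $\sM$ lies in $[\lambda,\infty)$.
If $\lambda<1$, then $\lambda$ is an isolated semisimple eigenvalue, and
\begin{equation}\label{eq:ker}
\ker(\sM-\lambda)=\Big\{\Big(g',\frac{\beta\lambda}{1-\lambda}\,g\Big):g\in\cE\Big\}.
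\end{equation}
\end{proposition}

\begin{proof}
The density $\psi_a$ is a smooth function of $Ja$ for the uniform norm, with
derivatives bounded on bounded sets. Its first-order expansion is
$\psi_\infty(1+\beta(Ja)^\oplus)$. By~\eqref{eq:ibp},
\[
\bar Y(a)=\theta_*+\mathsf Ba+\mathcal R(a),\qquad
\mathsf Ba=\big(-(TJa)',\ \beta(1+T)Ja\big),
\]
where $\mathcal R(0)=0$ and
$\|\mathcal R(a)-\mathcal R(\tilde a)\|\le C(\|a\|+\|\tilde a\|)\|a-\tilde a\|$.
With $a=f/h$, we obtain $\cN(\theta)=\mathsf B((1-h)a)+\mathcal R(a)$. The
operator $\mathsf B$ is bounded from $L^1$ to $\cH^2$, and
\[
\|(1-h)a-(1-\tilde h)\tilde a\|_{L^1}\le
\|h-\tilde h\|\,\|a\|+\|1-\tilde h\|\,\|a-\tilde a\|.
\]
This proves~\eqref{eq:N}.

The identity $\sJ\sM=(1+T)\sJ$ follows from $Jg'=g$ for smooth $g\in\cH_0$. The
operator $\sM-1$ is compact and vanishes on $\ker\sJ$. Thus $\sJ$ maps the
generalized eigenspace of any eigenvalue other than $1$ injectively into that of
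the self-adjoint operator $1+T$. Such an eigenvalue is therefore real, semisimple
and at least $\lambda$. Substitution shows that the vectors in~\eqref{eq:ker} are
eigenvectors, and injectivity shows that there are no others.
\end{proof}

Set $\Lambda=\gamma\lambda$ and $r_*=\min(\Lambda,1/2)$. For $\nu<\Lambda$, the
spectral radius formula shows that $|v|_\nu=\sup_{s\ge1}s^\nu\|s^{-\gamma\sM}v\|$
is an equivalent norm on $\cH^2$. It satisfies
$|s^{-\gamma\sM}v|_\nu\le s^{-\nu}|v|_\nu$ for $s\ge1$. If $\Lambda\le1/2$, then
$\lambda<1$. The spectral projection $\Pi$ onto~\eqref{eq:ker} then satisfies
\begin{equation}\label{eq:gap}
\|s^{-\gamma\sM}(1-\Pi)\|\le Cs^{-\Lambda_+}\quad(s\ge1)
\qquad\text{for some }\Lambda_+>\Lambda,
\end{equation}
and $\nu=\Lambda$ is also allowed.

With $U_k=(1+1/k)^{-\gamma\sM}$, equation~\eqref{eq:rec} becomes
\begin{equation}\label{eq:rec2}
e_{k+1}=U_ke_k+\frac\gamma k\big(\cN(\theta_k)+\zeta_{k+1}\big)+\cO(k^{-2}).
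\end{equation}
For $k\ge N$, split $e_k=S_k+d_k$, where
\begin{equation}\label{eq:S}
S_k=\sum_{j=N}^{k-1}\frac\gamma j\Big(\frac k{j+1}\Big)^{-\gamma\sM}\zeta_{j+1}.
\end{equation}
Burkholder's inequality in Hilbert space gives
$\|S_k\|_{L^p}^2\le C\sum_{j<k}j^{-2}(j/k)^{2\nu}$ for $\nu<\Lambda$. Hence
$S_k=\cO(k^{-r})$ for all $r<r_*$, and $S_k=\cO(k^{-1/2})$ if $\Lambda>1/2$.

\begin{proposition}\label{prop:local}
We have $\Pb(\cC)>0$. There is $\delta_0>0$ such that $\cC$ holds almost surely on
$\{\liminf\|\theta_k-\theta_*\|<\delta_0\}$. For $N=1$, almost surely on $\cC$:
\begin{itemize}
\item $e_k=O(k^{-r})$ for every $r<r_*$;
\item if $\Lambda>1/2$, then $d_k=o(k^{-1/2})$;
\item if $\Lambda\le1/2$, then $k^\Lambda d_k$ converges to an element of
$\ker(\sM-\lambda)$.
\end{itemize}
\end{proposition}

\begin{proof}
By~\eqref{eq:Theta}, \eqref{eq:N} and~\eqref{eq:rec2},
\begin{equation}\label{eq:d}
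d_{k+1}=U_kd_k+\frac{w_k}k,\qquad \|w_k\|\le C\|d_k\|^2+\varepsilon_k,
\qquad\varepsilon_k=\cO(k^{-2r})\ \text{ for all }r<r_* .
\end{equation}
Take $\nu=\Lambda/2$. There are deterministic $\delta>0$ and $k_0\ge\nu$ such
that, for $k\ge k_0$ and $|d_k|_\nu\le\delta$,
\[
|d_{k+1}|_\nu\le\Big(1-\frac\nu{2k}\Big)|d_k|_\nu+\frac{C\varepsilon_k}k .
\]
If also $C\varepsilon_j\le\nu\delta/2$ for all $j\ge k$, induction gives
$|d_j|_\nu\le\delta$ for all $j\ge k$. Since $\varepsilon_j\to0$, it follows that
$d_j\to0$. As $S_j\to0$ almost surely, this proves the existence of $\delta_0$.

Under $\Pb^N$, the process is frozen at $a=0$ until time $N$. Summing the
decomposition of Proposition~\ref{prop:poisson} with weights $\gamma k^{\gamma-1}$
gives $\|e_N\|_{L^2(\Pb^N)}\le CN^{-1/2}$. Since $d_N=e_N$, the preceding argument
at $k=N$ and~\eqref{eq:as} show that $\Pb^N(\cC)\to1$. By equivalence of the
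laws, $\Pb(\cC)>0$.

On $\cC$, we have $d_k\to0$. For all $\nu<\Lambda$ and $r<r_*$,
\eqref{eq:d} then gives
\[
|d_{k+1}|_\nu\le\Big(1-\frac{\nu-o(1)}k\Big)|d_k|_\nu+O(k^{-1-2r}).
\]
Thus $d_k=O(k^{-s})$ for every $s<\min(\Lambda,2r_*)=\min(\Lambda,1)$. This proves
the first two items, and shows that $w_k=O(k^{-2r})$ for all $r<r_*$. If
$\Lambda\le1/2$, choose $2r>\Lambda$ and write
\[
k^\Lambda d_k=k^{\Lambda-\gamma\sM}d_1+\sum_{j<k}\frac{(j+1)^\Lambda}j
\Big(\frac k{j+1}\Big)^{\Lambda-\gamma\sM}w_j .
\]
By~\eqref{eq:gap}, $s^{\Lambda-\gamma\sM}$ is bounded and tends to $\Pi$ as
$s\to\infty$. Dominated convergence gives the last item.
\end{proof}

\subsection{Convergence}

Let $F(x_1,\dots,x_m)=-\beta^{-1}\ln\int e^{-\beta V}dx_{m+1}\cdots dx_n$ be the
free energy, with $F=V$ if $n=m$. We consider two conditions. Neither is affected
by adding functions of a single reaction coordinate to $V$.
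\begin{itemize}
\item[(M)] \emph{Monotone coupling:} $m=2$, $\I=[0,1]$, and
$\partial_1\partial_2F$ does not change sign.
\item[(W)] \emph{Weak coupling:}
$\beta\sum_\alpha\sup_z\osc\{\partial_\alpha F(x):x_\alpha=z\}<4$, where
$\osc=\sup-\inf$.
\end{itemize}

\begin{theorem}\label{th:conv}
For every smooth $V$, every $\beta>0$ and every $\gamma\ge1$, we have
$\Pb(\cC)>0$. Almost surely on the complement of $\cC$,
\[
\liminf_{t\to\infty}\|a_t-a_\infty\|>0 .
\]
If {\rm(M)} or {\rm(W)} holds, then $\Pb(\cC)=1$.
\end{theorem}

Condition (M) restricts neither the strength of the coupling nor the temperature.

\begin{proof}
The first assertion is in Proposition~\ref{prop:local}. Almost surely,
$\theta_k\in\Theta$ for all large $k$. For such $k\ge\gamma$, define the noiseless
continuation $\tilde\theta_j=(\tilde f_j,\tilde h_j)$, $j\ge k$, by
\begin{equation}\label{eq:det}
\tilde\theta_k=\theta_k,\qquad
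\tilde\theta_{j+1}=\tilde\theta_j+\frac\gamma j\big(\bar Y(\tilde a_j)-\tilde\theta_j\big),
\qquad\tilde a_j=\tilde f_j/\tilde h_j .
\end{equation}
It stays in $\Theta$ by convexity, and the vector field is Lipschitz there. The
series $\sum\zeta_{j+1}/j$ converges almost surely. By~\eqref{eq:rec} and
Gronwall's lemma, for each integer $R\ge1$,
\begin{equation}\label{eq:apt}
\max_{k\le j\le2Rk}\|\theta_j-\tilde\theta_j\|\to0\quad\text{almost surely as }k\to\infty .
\end{equation}

On $\Theta$, we have $\|\bar Y(f/h)-\theta_*\|\le C\|f\|$. The first component
of~\eqref{eq:det} thus gives $\|\tilde f_j\|\le C_R\|a_k\|$ for $j\le Rk$. The
second then gives
\[
\|\tilde\theta_{Rk}-\theta_*\|\le CR^{-\gamma}+C_R\|a_k\|.
\]
Choose $R$ with $CR^{-\gamma}<\delta_0$. If $\liminf\|a_k\|=0$, then
\eqref{eq:apt} and Proposition~\ref{prop:local} imply $\cC$. This proves the second
assertion.

For the last one, let $b(a)=q_a/p_a$. Then $b(0)=0$, and $b^\alpha(a)(z)$ is the
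mean of $\partial_\alpha F$ under $\psi_a$ given $x_\alpha=z$. Write
$\|a\|_1=\sum_\alpha\|a^\alpha\|_{L^1}$. We claim that, for some $\kappa<1$,
\begin{equation}\label{eq:contr}
\|b(a)-b(\tilde a)\|_1\le\kappa\|a-\tilde a\|_1,\qquad a,\tilde a\in\mathcal A .
\end{equation}
Since $\mathcal A$ is convex, it suffices to bound the derivative of
$b^\alpha(a)(z)$ in a direction $v$, which is
\[
\beta\sum_{\eta\ne\alpha}\Cov_{\psi_a}\big(\partial_\alpha F,(Jv)^\eta(x_\eta)\mid x_\alpha=z\big).
\]
Under (W), use $|\Cov(\varphi,\chi)|\le\frac14\osc\varphi\,\osc\chi$ and
$\osc(Jv)^\eta\le\|v^\eta\|_{L^1}$.

Under (M), let $\Phi(z,y)$ be the probability under $\psi_a$ that $x_2>y$, given
$x_1=z$. Then
\[
\partial_z\Phi(z,y)=-\beta\Cov_{\psi_a}\big(\partial_1F,\mathbf 1_{x_2>y}\mid x_1=z\big),
\]
and the derivative of $b^1(a)(z)$ is $-\int_0^1\partial_z\Phi(z,y)v^2(y)\,dy$.
Both functions in this covariance are monotone in $x_2$, so $\partial_z\Phi$ has
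constant sign. Consequently,
\[
\int_0^1|\partial_z\Phi(z,y)|\,dz=|\Phi(1,y)-\Phi(0,y)|\le1-c,
\]
where $c>0$ bounds the conditional densities from below, uniformly on
$\mathcal A$. Exchanging the coordinates completes the proof of~\eqref{eq:contr}.

Now set $v_j=\tilde a_j-b(\tilde a_j)$. Equation~\eqref{eq:det} gives, pointwise,
\[
\tilde a_{j+1}=\tilde a_j-\omega_jv_j,\qquad
\omega_j=\frac{\gamma\,p_{\tilde a_j}}{j\,\tilde h_{j+1}}\in\Big[\frac cj,1\Big].
\]
Hence $v_{j+1}=(1-\omega_j)v_j-\big(b(\tilde a_{j+1})-b(\tilde a_j)\big)$, and
\[
\|v_{j+1}\|_1\le\|v_j\|_1-(1-\kappa)\|\omega_jv_j\|_1
\le\Big(1-\frac{c(1-\kappa)}j\Big)\|v_j\|_1 .
\]
Also $(1-\kappa)\|\tilde a_j\|_1\le\|v_j\|_1\le2\|\tilde a_j\|_1$. For a large fixed
$R$, we obtain $\|\tilde a_j\|_1\le\frac12\|a_k\|_1$ whenever $j\ge Rk$. Taking
$k=\lfloor j/R\rfloor$ in~\eqref{eq:apt} yields
$\limsup\|a_j\|_1\le\frac12\limsup\|a_j\|_1$. Thus $a_j\to0$ in $L^1$ and, being
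bounded, in $\cH$. The second assertion now gives $\Pb(\cC)=1$.
\end{proof}

\subsection{Rate of convergence}

Let $\mathcal L$ be the generator of the diffusion with bias $A_\infty$. For
$g,\tilde g\in\cH_0$, set
\[
\phi_g=\sum_\alpha(J^*g)^\alpha(x_\alpha)\big(\partial_\alpha V-a^\alpha_\infty(x_\alpha)\big),
\qquad
\sigma(g,\tilde g)=2\,\E_\infty\big(\phi_g\,(-\mathcal L)^{-1}\phi_{\tilde g}\big).
\]
The function $\phi_g$ is centered by~\eqref{eq:ibp}, and $\sigma$ is the
asymptotic covariance of the time averages of $\phi_g$ and $\phi_{\tilde g}$ for
this diffusion. Let $(g_i)$ be an orthonormal basis of $\cH_0$ with
$(1+T)g_i=\lambda_ig_i$. The following is our main result.

\begin{theorem}\label{th:rate}
Let $V$ be smooth, $\beta>0$ and $\gamma\ge1$.
\begin{itemize}
\item[(i)] If $\gamma\lambda<1/2$, there is a random $Z\in\cE$ such that, almost
surely on $\cC$,
\[
t^{\gamma\lambda}(a_t-a_\infty)\to Z',\qquad
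t^{\gamma\lambda}(h_t-1)\to\frac{\beta\lambda}{1-\lambda}Z\qquad\text{in }\cH,
\]
and $t^{\gamma\lambda}(A_t-A_\infty)\to Z$ uniformly. For each nonzero $g\in\cE$,
the law of $\langle g,Z\rangle$ given $\cC$ has no atom. In particular, without
any conditioning,
\begin{equation}\label{eq:lower}
\liminf_{t\to\infty}t^{\gamma\lambda}\|a_t-a_\infty\|>0\qquad\text{almost surely.}
\end{equation}
\item[(ii)] If $\gamma\lambda=1/2$, then, given $\cC$,
$\sqrt{t/\ln t}\,(A_t-A_\infty)$ converges in law in $\cH_0$ to a centered
Gaussian vector of $\cE$ with the nondegenerate covariance $\gamma^2\sigma$.
\item[(iii)] If $\gamma\lambda>1/2$, then, given $\cC$, $\sqrt t\,(A_t-A_\infty)$
converges in law in $\cH_0$ to a centered Gaussian vector $\mathcal G$ with
\[
\E\big(\langle g_i,\mathcal G\rangle\langle g_l,\mathcal G\rangle\big)
=\frac{\gamma^2\,\sigma(g_i,g_l)}{\gamma(\lambda_i+\lambda_l)-1}.
\]
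\end{itemize}
Under {\rm(M)} or {\rm(W)}, these statements hold without reference to $\cC$.
\end{theorem}

For the usual method with two coordinates, the slow regime is $\rho>1/2$. The
surviving error satisfies $TZ=-\rho Z$, so $Z^1(x_1)$ and $Z^2(x_2)$ have
correlation $-\rho$ under $\psi_\infty$, the most negative possible value. This
gives a precise meaning to the antagonism suggested in~\cite{CL}. The two errors
largely cancel where the process spends its time, so new samples do little to
correct either of them.

\begin{proof}
\emph{Step 1: variance of the noise.} Put
$\zeta^g_k=\langle g,\sJ\zeta_k\rangle$. This is the martingale difference of
Proposition~\ref{prop:poisson} for the functional
$\langle g,\sJ Y\rangle=\int\phi_g(X_s)\,ds$. Let $Q(x)$ be the variance of
$\langle g,\sJ(Y+u^0(X_{\rm end}))\rangle$ under $\E^0_x$. Applying~\eqref{eq:hell}
to first and second moments gives
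\[
\E\big((\zeta^g_{k+1})^2\mid\cF_k\big)=Q(X_k)+O(\|a_k\|)+\cO(k^{-1}).
\]
Apply Proposition~\ref{prop:poisson} to the bounded functional
$Q(X_{\rm start})$. The martingale law of large numbers shows that
$k^{-1}\sum_{j<k}Q(X_j)\to\E_\infty Q$ on $\cC$. The same proposition, for the
stationary frozen diffusion, identifies $\E_\infty Q$ with $\sigma(g,g)$. By
polarization,
\begin{equation}\label{eq:ces}
\frac1k\sum_{j<k}\E\big(\zeta^g_{j+1}\zeta^{\tilde g}_{j+1}\mid\cF_j\big)
\to\sigma(g,\tilde g)\quad\text{almost surely on }\cC .
\end{equation}
Furthermore, \eqref{eq:ibp} gives
\[
\beta\,\E_\infty(\phi_g\,g^\oplus)=-\langle J^*g,(Tg)'\rangle=-\langle g,Tg\rangle .
\]
If $\lambda<1$ and $g\in\cE\setminus\{0\}$, this is nonzero. Hence $\phi_g\ne0$
and $\sigma(g,g)>0$.

\emph{Step 2: a conditional central limit theorem.} Let $j_k\to\infty$, and let
$\Sigma_k=\sum_{j\ge j_k}\langle v_{k,j},\zeta_{j+1}\rangle$, where the $v_{k,j}$
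are deterministic, $\sup_k\sum_j\|v_{k,j}\|^2<\infty$ and $\sup_j\|v_{k,j}\|\to0$.
Suppose that the sum of the conditional variances tends to a constant $\tau^2$ on
$\cC$. Then, for every event $B\subset\cC$ and all $\cF_{j_k}$-measurable $W_k$
with $|W_k|\le1$,
\begin{equation}\label{eq:clt}
\E\big(\mathbf 1_BW_ke^{\mathrm i\Sigma_k}\big)-e^{-\tau^2/2}\,\E(\mathbf 1_BW_k)\to0 .
\end{equation}
Indeed, let
$\Gamma_k=\prod_{j\ge j_k}\E(e^{\mathrm i\langle v_{k,j},\zeta_{j+1}\rangle}\mid\cF_j)$.
The conditional third moments of $\zeta_{j+1}$ are bounded. Taylor's formula
therefore shows that, for large $k$, the partial products are bounded away from
zero by a deterministic constant, and that $\Gamma_k\to e^{-\tau^2/2}$ on $\cC$.
The variable $e^{\mathrm i\Sigma_k}/\Gamma_k$ is the limit of a bounded
martingale, and its conditional mean given $\cF_{j_k}$ is $1$. Since
$\Pb(B\mid\cF_{j_k})\to\mathbf 1_B$ in $L^1$, we obtain
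$\E\big(\mathbf 1_BW_k(e^{\mathrm i\Sigma_k}/\Gamma_k-1)\big)\to0$, which
gives~\eqref{eq:clt}.

\emph{Step 3: proof of (ii) and (iii).} Since $a_k-f_k=(1-h_k)a_k$,
Proposition~\ref{prop:local} gives, on $\cC$,
\[
A_k=\sJ S_k+\sJ d_k+O(k^{-2r})\qquad\text{for all }r<1/2 .
\]
It also shows that $d_k$ is negligible at the stated scales. From
$\sJ\sM=(1+T)\sJ$,
\[
\langle g_i,\sJ S_k\rangle=\sum_{j<k}\frac\gamma j
\Big(\frac{j+1}k\Big)^{\gamma\lambda_i}\zeta^{g_i}_{j+1}.
\]
In case (iii), multiply by $\sqrt k$. By~\eqref{eq:ces} and summation by parts,
the sums of conditional covariances converge to the stated covariance. Each weight
tends to zero, uniformly in $j$, so the terms with $j<j_k$ are negligible if
$j_k$ grows slowly enough. Formula~\eqref{eq:clt} with $B=\cC$ and $W_k=1$ gives
convergence of the finite-dimensional distributions. Tightness holds because
$\sqrt k\,S_k$ is bounded in $L^2$ and $\sJ$ is compact.

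In case (ii), \eqref{eq:gap} gives $(1-\Pi)S_k=\cO(k^{-1/2})$, while
$\sJ\Pi S_k\in\cE$. The same argument applies to the $g_i\in\cE$, with the
normalization $\sqrt{k/\ln k}$.

\emph{Step 4: existence of the limit in (i).} The martingale
\[
k^\Lambda\Pi S_k=\gamma\sum_{j<k}j^{-1}(j+1)^\Lambda\Pi\zeta_{j+1}
\]
is bounded in $L^2$. By~\eqref{eq:gap}, $(1-\Pi)S_k=\cO(k^{-r})$ for some
$r>\Lambda$. With Proposition~\ref{prop:local} and~\eqref{eq:ker}, this gives
\[
k^\Lambda(\theta_k-\theta_*)\to\Big(Z',\frac{\beta\lambda}{1-\lambda}Z\Big)
\quad\text{on }\cC,\qquad Z\in\cE .
\]
We have $h_k\ge c_0$ eventually, $h_k\to1$ in $\cH$, and $Z'$ is bounded. Hence
$k^\Lambda a_k\to Z'$ in $\cH$. Applying $J$ gives the uniform convergence of the
bias.

\emph{Step 5: absence of atoms.} When $\Lambda$ is small, the nonlinear term
in~\eqref{eq:rec2} can outweigh the future noise. We remove it by subtracting the
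noiseless continuation~\eqref{eq:det}, which is $\cF_k$-measurable. Put
$\tilde e_j=\tilde\theta_j-\theta_*$. Fix
$0<\varepsilon<\min(\Lambda,1/2-\Lambda)$ and work on $\cC$, with $k$ large. The
constants below may be random, but do not depend on $j$ or $k$. For $j\ge k$,
\begin{equation}\label{eq:diff}
e_{j+1}-\tilde e_{j+1}=U_j(e_j-\tilde e_j)
+\frac\gamma j\big(\zeta_{j+1}+\cN(\theta_j)-\cN(\tilde\theta_j)\big)+O(j^{-2+\varepsilon}),
\end{equation}
and $e_k-\tilde e_k=O(k^{-1})$.

Let $\Xi_j=\gamma\sum_{i\ge j}\zeta_{i+1}/i$, which is $\cO(j^{-1/2})$, and set
$\Delta_j=e_j-\tilde e_j+\Xi_j$. Then
\[
\Delta_{j+1}=U_j\Delta_j+\frac\gamma j\big(\cN(\theta_j)-\cN(\tilde\theta_j)\big)
+O(j^{-3/2+\varepsilon}),\qquad
\theta_j-\tilde\theta_j=\Delta_j+O(j^{-1/2+\varepsilon}).
\]
By Step~4, $\theta_j-\theta_*=O(j^{-\Lambda})$. Using~\eqref{eq:N}, we find that
$y_j=j^\Lambda|\Delta_j|_\Lambda$ satisfies
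\[
y_{j+1}\le y_j+Cj^{-1-\Lambda}(1+y_j)y_j+Cj^{\Lambda-3/2+\varepsilon},
\qquad y_k\le Ck^{\Lambda-1/2+\varepsilon}.
\]
As long as $y_j\le1$, Gronwall's lemma gives $y_j\le Ck^{\Lambda-1/2+\varepsilon}$.
For large $k$, this bound therefore holds for all $j\ge k$. By~\eqref{eq:N} again,
\[
\|\cN(\theta_j)-\cN(\tilde\theta_j)\|\le Cj^{-2\Lambda}k^{\Lambda-1/2+\varepsilon}.
\]

Let $g\in\cE\setminus\{0\}$. Apply $(j+1)^\Lambda\langle g,\sJ\,\cdot\,\rangle$
to~\eqref{eq:diff} and sum over $j\ge k$. The linear terms telescope. It follows
that $\tilde Z_k=\lim_jj^\Lambda\langle g,\sJ\tilde e_j\rangle$ exists, and that
\[
k^{1/2-\Lambda}\big(\langle g,Z\rangle-\tilde Z_k\big)=\Sigma_k+O(k^{\varepsilon-\Lambda}),
\qquad
\Sigma_k=\gamma k^{1/2-\Lambda}\sum_{j\ge k}\frac{(j+1)^\Lambda}j\,\zeta^g_{j+1}.
\]
Setting $\tilde Z_k=0$ wherever the continuation or its limit is undefined makes
it $\cF_k$-measurable. By~\eqref{eq:ces}, Step~2 applies to $\Sigma_k$, with
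$j_k=k$ and $\tau^2=\gamma^2\sigma(g,g)/(1-2\Lambda)>0$.

For a real number $z$, take $B=\cC\cap\{\langle g,Z\rangle=z\}$ and
$W_k=\exp(-\mathrm ik^{1/2-\Lambda}(z-\tilde Z_k))$. On $B$, we have
$W_ke^{\mathrm i\Sigma_k}\to1$. Thus~\eqref{eq:clt} gives
$\Pb(B)\le e^{-\tau^2/2}\Pb(B)$, and $\Pb(B)=0$. In particular $Z\ne0$ almost
surely on $\cC$, and $Z'\ne0$ because $Z\in\cH_0$. This proves~\eqref{eq:lower} on
$\cC$. On the complement, it follows from Theorem~\ref{th:conv}.
\end{proof}

\section{Discussion and consequences}\label{sec:disc}

We now return to the original potential, so that $A_\infty$ need not vanish.

\subsection{Dependence on the temperature and on the number of coordinates}

Bounds that are polynomial in the temperature are known for the rate of Sinkhorn's
algorithm with two marginals~\cite{CDV,CCGT}. For $\lambda$, an integration by
parts gives such a bound with no explicit dependence on $m$.

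\begin{proposition}\label{prop:size}
Let $K$ bound, on $\mathcal D$, each $|\partial_\alpha V|$ with $\alpha\le m$ and
the largest eigenvalue of $(\partial_\alpha\partial_\eta V)_{\alpha,\eta\le m}$.
Then
\begin{equation}\label{eq:lb}
\lambda\ge\frac1{1+\beta K}.
\end{equation}
If $m=2$, $\I=[0,1]$, $\beta\ge1$ and $0<c_1\le|\partial_1\partial_2F|\le c_2$, then
$\lambda\le C/\beta$, where $C$ depends only on $c_1$ and $c_2$.
\end{proposition}

The choice $\gamma=1+\beta K$ thus always falls in case (iii) of
Theorem~\ref{th:rate}. It restores the rate $t^{-1/2}$ on $\cC$, and requires no
knowledge of $\psi_\infty$ and no additional storage. Slowing the decay of the
updates is a known device in adaptive biasing, see for example~\cite{FJLS}.
Theorem~\ref{th:rate} identifies the exact requirement here, namely
$\gamma>1/(2\lambda)$.

\begin{proof}
By density, it suffices to consider smooth $g\in\cH_0$. Let
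$G^\alpha(z)=\int_0^zg^\alpha$. This function vanishes at $0$ and $1$, so
$\|G\|\le\|g\|/\pi$. Set
\[
s_\alpha=-\partial_\alpha\ln\psi_\infty=\beta(\partial_\alpha V-a^\alpha_\infty),\qquad
w_\alpha=\frac{\partial_\alpha(G^\alpha\psi_\infty)}{\psi_\infty}=g^\alpha-G^\alpha s_\alpha .
\]
We have $\E_\infty(s_\alpha\mid x_\alpha)=0$, and
$\E_\infty(w_\alpha\varphi)=-\E_\infty(G^\alpha\partial_\alpha\varphi)$ for smooth
$\varphi$. Hence $\sum_\alpha\E_\infty(w_\alpha g^\oplus)=\|g\|^2$, and
$\E_\infty(w_\alpha w_\eta)=\beta\,\E_\infty(G^\alpha G^\eta\partial_\alpha\partial_\eta V)$
for $\alpha\ne\eta$. On the diagonal,
\[
\E_\infty(w_\alpha^2)-\|g^\alpha\|_{L^2}^2
=\beta\,\E_\infty\big((G^\alpha)^2s_\alpha\,\partial_\alpha V\big)
=\beta\,\E_\infty\Big(\partial_\alpha\big((G^\alpha)^2\partial_\alpha V\big)\Big).
\]
Since the marginals are uniform,
\begin{align*}
\E_\infty\Big(\sum_\alpha w_\alpha\Big)^2
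&=\|g\|^2+\beta\sum_{\alpha,\eta}\E_\infty(G^\alpha G^\eta\partial_\alpha\partial_\eta V)
+2\beta\sum_\alpha\E_\infty(G^\alpha g^\alpha\partial_\alpha V)\\
&\le\big(1+\beta K(\pi^{-2}+2\pi^{-1})\big)\|g\|^2\le(1+\beta K)\|g\|^2 .
\end{align*}
The Cauchy--Schwarz inequality gives
$\|g\|^4\le\Var_{\psi_\infty}(g^\oplus)(1+\beta K)\|g\|^2$, which
is~\eqref{eq:lb}.

For the upper bound, we may assume $\partial_1\partial_2F<0$, by reflecting one
coordinate. After subtracting an additive function, $F$ and its gradient vanish on
the diagonal, so that
\[
\tfrac12c_1(x_1-x_2)^2\le F\le\tfrac12c_2(x_1-x_2)^2 .
\]
Let $\varpi$ be the density of $(x_1,x_2)$ under $\psi_\infty$. It minimizes
$\mathcal S(\nu)=\beta\int F\nu+\int\nu\ln\nu$ among densities with uniform
marginals, because $\mathcal S(\nu)-\mathcal S(\varpi)=\int\nu\ln(\nu/\varpi)$.
Following the block approximation of~\cite{CDPS}, compare it with the uniform
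density on $\lceil\sqrt\beta\rceil$ equal squares along the diagonal. This gives
$\mathcal S(\varpi)\le c_2/2+\ln(2\sqrt\beta)$.

On the other hand, let $D=\int(x_1-x_2)^2\varpi$. The Gibbs variational inequality
gives
\[
\mathcal S(\varpi)\ge\frac{\beta c_1}4D-\ln\int_{[0,1]^2}e^{-\beta c_1(x_1-x_2)^2/4}dx
\ge\frac{\beta c_1}4D+\frac12\ln\frac{\beta c_1}{4\pi}.
\]
Thus $D\le C/\beta$. Taking $g(z)=(z-\frac12,\frac12-z)$ in~\eqref{eq:lambda} gives
$\lambda\le6D$.
\end{proof}

\subsection{Recovering canonical averages}

A natural way to use a run is to unbias its whole histogram with the final bias.
This gives
\[
\hat\varphi_t=\frac{\int_1^t\varphi(X_s)\,e^{-\beta A_t^\oplus(X_s)}\,ds}
{\int_1^te^{-\beta A_t^\oplus(X_s)}\,ds},
\]
an empirical version of the unbiasing formula in~\cite[Section~4.1]{CL}. This
estimator inherits the slow rate.

\begin{proposition}
Let $\gamma=1$ and $\lambda<1/2$, and let $\varphi$ be bounded and measurable.
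Almost surely on $\cC$,
\[
t^\lambda\Big(\hat\varphi_t-\int\varphi\,d\mu\Big)\to
\frac{\beta\lambda}{1-\lambda}\Cov_\mu(\varphi,Z^\oplus).
\]
The limit is almost surely nonzero on $\cC$, unless $\Cov_\mu(\varphi,g^\oplus)=0$
for all $g\in\cE$.
\end{proposition}

\begin{proof}
Let $\chi$ be bounded. By Theorem~\ref{th:rate}, its equilibrium mean under the
bias $A_j$ is
$\E_\infty\chi+\beta j^{-\lambda}\E_\infty(\chi Z^\oplus)+o(j^{-\lambda})$.
Summing~\eqref{eq:poisson} for the functional $\int\chi(X_s)\,ds$ gives
\[
\frac1t\int_1^t\chi(X_s)\,ds=\E_\infty\chi
+\frac{\beta t^{-\lambda}}{1-\lambda}\E_\infty(\chi Z^\oplus)+o(t^{-\lambda}),
\]
since the averaged martingale and remainder terms are $\cO(t^{-1/2})$. Also,
uniformly on $\mathcal D$,
\[
e^{-\beta A_t^\oplus}=e^{-\beta A_\infty^\oplus}
\big(1-\beta t^{-\lambda}Z^\oplus+o(t^{-\lambda})\big).
\]
Apply the first expansion to $\varphi e^{-\beta A_\infty^\oplus}$ and to its
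products with $g^\oplus$, for $g$ in a basis of $\cE$. Up to a factor independent
of $\varphi$, the numerator of $\hat\varphi_t$ is
\[
\int\varphi\,d\mu+\frac{\beta\lambda}{1-\lambda}\,t^{-\lambda}\int\varphi Z^\oplus d\mu+o(t^{-\lambda}).
\]
Divide by the same expression for $\varphi=1$. The last assertion follows from the
absence of atoms.
\end{proof}

This concerns only the estimator above. Freezing the bias and drawing new samples,
which is also suggested in~\cite{CL}, gives an ordinary importance sampling
estimator.

\subsection{Limitations}

We have not proved that $\Pb(\cC)=1$ for every potential. Outside (M) and (W), the
limit theorems are conditional on $\cC$, although~\eqref{eq:lower} is not. The
rates are asymptotic in $t$ at fixed $\beta$. We do not estimate when this regime
begins, nor how $Z$ and $\sigma$ depend on $\beta$. Finally, the simulations
of~\cite{CL} use inertial dynamics, bins and nonlinear coordinates.
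Theorem~\ref{th:rate} provides a mechanism consistent with the stagnation observed
there, but does not apply to that system as it stands.

\section{Illustrations}\label{sec:ex}

\subsection{A convex valley}

Let $\mathcal D=[0,1]^2$ and $V(x)=\frac12(x_1-x_2)^2$. This potential has no
energy barrier. Condition (M) holds, so the algorithm converges almost surely at
every temperature. For $\beta\ge1$, Proposition~\ref{prop:size} gives
\[
\frac1{1+2\beta}\le\lambda\le\frac C\beta
\]
with an absolute constant $C$. For large $\beta$, the error $\|a_t-a_\infty\|$ of
the usual method is therefore almost surely equivalent to $\|Z'\|\,t^{-\lambda}$,
with $Z'\ne0$. In this regime, halving the error requires a run longer by the
factor $2^{1/\lambda}$, which is exponentially large in $\beta$. With
$\gamma=1+2\beta$, the bias converges at the rate $t^{-1/2}$, and the
corresponding factor is $4$.

\subsection{Two coupled torsional angles}

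Let $\mathcal D=\T^2$ and $V(x)=-\cos2\pi(x_1-x_2)+V_1(x_1)+V_2(x_2)$, with $V_1$
and $V_2$ smooth. Then $\psi_\infty\propto e^{\beta\cos2\pi(x_1-x_2)}$. In the
Fourier basis, the eigenvalues of $T$ are $\pm I_k(\beta)/I_0(\beta)$ for $k\ge1$,
where the $I_k$ are the modified Bessel functions. Hence
\[
\lambda=1-\frac{I_1(\beta)}{I_0(\beta)} .
\]
The mean-field dynamics converges exponentially for every $\beta$~\cite{FSZ}. By
\eqref{eq:lower}, the time-averaged method with $\gamma=1$ loses the Monte Carlo
rate as soon as $I_1(\beta)/I_0(\beta)>1/2$, that is, for $\beta$ above
approximately $1.16$. A coupling amplitude slightly larger than the thermal energy
is thus enough. At $\beta=5$, we have $\lambda\approx0.107$. On $\cC$, a run thirty
times longer then asymptotically reduces the error by about $30\%$, whereas the
Monte Carlo rate would divide it by about $5.5$.

\end{document}
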